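\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}[1]{\mathbb I_{\{#1\}}}

\begin{document}

\title{Aggregating nearest neighbor rules on Gaussian curves can require any number of experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much is gained by nonlinear aggregation of nearest neighbor classifiers trained on a common sample. The covariate is a centered Gaussian element of a Hilbert space with covariance eigenvalues asymptotic to $cj^{-b}$, $b>1$, such as Brownian motion in $L^2[0,1]$. For every $M\ge2$ and $\varepsilon>0$ we construct noiseless labels for which the aggregate of $M$ explicit nearest neighbor rules is consistent, while every combination of any $M-1$ nearest neighbor rules has asymptotic error at least $1/2-\varepsilon$. When the numbers of neighbors are negligible compared with the sample size, the best limiting error with $M$ experts can be any nonincreasing sequence in $[0,1/2)$. Both results come from a theorem that prescribes the asymptotic joint law of the nearest neighbor decisions by a choice of labels.
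\end{abstract}

\noindent\textit{Key words}: Functional data; non-linear aggregation; nearest neighbors; Gaussian measures; lower bounds.

\section{Introduction}

Cholaquidis, Fraiman, Kalemkerian and Llop \cite{CFKL1,CFKL2} proposed a nonlinear rule for combining $M$ classifiers (experts) on a metric space, following Mojirsheibani \cite{Moj}; see \cite{cobra} for regression. The rule inherits consistency from its experts and, in its basic form, is asymptotically at least as good as the best of them. In the simulations of \cite{CFKL1} the experts are nearest neighbor rules that differ only in the number of neighbors, and the basic aggregate beats all of them. This raises two questions. How far below the best expert can the limiting error be, for experts that are so much alike? And is some bounded number of them enough to obtain the whole gain?

In $\mathbb R^d$ there is no gain in the limit, since one nearest neighbor rule is already consistent (Stone \cite{Stone}). In infinite dimension that rule can fail (C\'erou and Guyader \cite{CG}), and Pestov \cite{Pestov} completed the description of the complete separable metric spaces where this happens. The failure is tied to that of the Lebesgue density theorem. Preiss \cite{Preiss} disproved this theorem for a Gaussian measure, and Preiss, Riss and Ti\v ser \cite{PRT} found sets of positive measure and uniformly zero density for certain Gaussian measures with eigenvalues of power decay. See \cite{LDT} for recent work on spectral conditions. A set of density zero drives all the nearest neighbor rules that satisfy Stone's conditions to the same constant answer, so it does not show whether inconsistent experts can complement each other.

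We answer both questions for every centered Gaussian covariate with eigenvalues asymptotic to a power. The gain can be total: the error can drop from $1/2$ to $0$. No bounded number of experts is enough, since the whole drop, up to $\varepsilon$, can be postponed until the $M$-th expert. In fact, the decisions of the nearest neighbor rules, indexed by the number of neighbors on a suitable scale, can asymptotically imitate any binary process that is uniformly continuous in probability. To our knowledge these are the first results of this kind. They resemble the theorem of Cover and Van Campenhout \cite{CVC} on subsets of measurements. There the measurements are constructed freely. Here the law of the covariate, the distance and the algorithm are given, and only the labels are chosen.

We borrow three ideas. That small balls can be filled mostly by a set of small measure is Preiss's phenomenon. We study a ball with a random center by exponential tilting, as is usual in source coding \cite{DK}; see also \cite{Der}, and \cite{LDT} for the use of Gaussian weights in differentiation. Hiding a bit in the parity of $M$ bits is the simplest threshold secret sharing scheme in the sense of \cite{Shamir}. The main new step is to read from a neighbor alone the size of the ball it was drawn from, and then to make its label carry a prescribed message about the label of the center.

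Section \ref{setup} fixes the notation and Section \ref{results} states the results. Section \ref{example} specializes them to the Brownian bridge. The proofs are in the Appendix.

\section{The setup}\label{setup}

Let $\mathcal F$ be a separable Hilbert space with orthonormal basis $(\phi_j)_{j\ge1}$. We assume throughout that
\[
(\mathcal G)\qquad X=\sum_{j\ge1}\sqrt{\theta_j}\,Z_j\phi_j,\qquad \theta_j>0,\qquad j^b\theta_j\to c\in(0,\infty),\qquad b>1,
\]
with independent standard normal $Z_j$. We write $\mu$ for the law of $X$. Our labels are always of the form $Y=f(X)$ with $f:\mathcal F\to\{0,1\}$ Borel, so the Bayes risk is $L^*=0$.

A sample of $n=k+l$ independent copies of $(X,Y)$ is divided into $\mathcal D_k$, the first $k$ pairs, and $\mathcal E_l$, the other $l$. For $1\le q\le k$, let $\hat\eta_{q,k}(x)$ be the mean label of the $q$ points of $\mathcal D_k$ nearest to $x$ in the norm of $\mathcal F$. Distance ties have probability zero. The experts are
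\[
g_{q,k}(x)=\ind{\hat\eta_{q,k}(x)>1/2}.
\]
Given $q_1,\dots,q_M$, put $\mathbf g_k=(g_{q_1,k},\dots,g_{q_M,k})$. For $0\le\alpha<1$, the aggregate of \cite{CFKL1} is defined by
\begin{equation}\label{rule}
g_T(x,\alpha)=1\iff\sum_{j=k+1}^n(2Y_j-1)\,\ind{d_H(\mathbf g_k(x),\mathbf g_k(X_j))\le\alpha M}>0,
\end{equation}
where $d_H$ is the Hamming distance. Its basic form is $g_T(x)=g_T(x,0)$.

Our lower bounds concern the quantity
\[
L_k(M,\bar q)=\min_{q_1,\dots,q_M\le\bar q}\ \min_{\Psi:\{0,1\}^M\to\{0,1\}}\PP_{\mathcal D_k}\big(\Psi(\mathbf g_k(X))\ne Y\big),
\]
where $1\le\bar q\le k$ and $\PP_{\mathcal D_k}=\PP(\cdot\,|\,\mathcal D_k)$. We write $L_k^{\rm lin}(M,\bar q)$ when $\Psi$ is restricted to weighted votes $\Psi(\nu)=\ind{\sum_m w_m\nu(m)>w_0}$ with arbitrary real coefficients.

\begin{rmk}
Given the whole sample, $g_T(x,\alpha)$ is a function of $\mathbf g_k(x)$. Hence $L_k(M,\bar q)$ bounds its error from below, even if $\alpha$ and $q_1,\dots,q_M\le\bar q$ are chosen from the sample or with knowledge of $f$. The same is true of any other way of combining the $M$ decisions.
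\end{rmk}

\section{Asymptotic results}\label{results}

The first result gives a problem that $M$ experts solve and $M-1$ experts cannot. All the experts in part a) satisfy Stone's conditions $q_m\to\infty$ and $q_m/k\to0$.

\begin{thm}\label{threshold}
Assume $(\mathcal G)$. For every $M\ge2$ and $\varepsilon>0$ there are labels $Y=f(X)$ with the following properties.
\begin{itemize}
\item[a)] Let $q_m=\lceil k^{1-2^{-m}}\rceil$, $m=1,\dots,M$. Then $\PP(g_{q_m,k}(X)\ne Y)\to1/2$ for each $m$, and for $0\le\alpha<1$,
\[
\lim_{\min\{k,l\}\to\infty}\PP\big(g_T(X,\alpha)\ne Y\big)=
\begin{cases}0&\text{if $\lfloor\alpha M\rfloor$ is even,}\\ 1&\text{if $\lfloor\alpha M\rfloor$ is odd.}\end{cases}
\]
In particular, $g_T$ is consistent.
\item[b)] $\liminf_{k\to\infty}\EE L_k(M-1,k)\ge1/2-\varepsilon$.
\item[c)] For every fixed $M'$ and every sequence $\bar q_k=o(k)$,
\[
\liminf_{k\to\infty}\EE L^{\rm lin}_k(M',\bar q_k)\ge\frac12-\frac1{2\sqrt M}-\varepsilon.
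\]
\end{itemize}
\end{thm}

\begin{rmk}
Theorem 2 of \cite{CFKL1} compares $g_T(\cdot,\alpha)$ with the best expert for every $\alpha$, assuming that no pattern of decisions gives the two labels equal probability. The later version \cite{CFKL2} states the comparison only for $\alpha=0$, and a restriction is indeed needed. In the limit law behind part a), every pattern has positive probability and determines the label. Freezing a typical $\mathcal D_k$ with $k$ large therefore gives a counterexample to the earlier statement whenever $\lfloor\alpha M\rfloor$ is odd.
\end{rmk}

Clearly $L_k(M,\bar q)$ is nonincreasing in $M$. The second result says that, for $o(k)$ neighbors and errors below $1/2$, nothing else constrains the best limiting errors.

\begin{thm}\label{profile}
Assume $(\mathcal G)$. Let $1/2>r_1\ge r_2\ge\dots\ge0$ and $\varepsilon>0$. There are labels $Y=f(X)$ such that the following hold for every fixed $M\ge1$.
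\begin{itemize}
\item[a)] There are deterministic $q_1(k),\dots,q_M(k)$ satisfying Stone's conditions for which $\PP(g_T(X)\ne Y)\to r_M$ as $\min\{k,l\}\to\infty$.
\item[b)] $\liminf_k\EE L_k(M,\bar q_k)\ge r_M$ for every sequence $\bar q_k=o(k)$.
\item[c)] $\liminf_k\EE L_k(M,k)\ge r_M-M\varepsilon$.
\end{itemize}
\end{thm}

Both theorems follow from a more general one. We assign to the expert $g_{q,k}$ the time $t(q/k)$, where
\[
t(p)=\log\log(1/p),\qquad t(1)=-\infty.
\]
Let $Y^\circ$ and $G_t$, $-\infty\le t<\infty$, be $\{0,1\}$-valued variables on some probability space. Let $d_k(M,\bar q)$ be the maximum, over $q_1,\dots,q_M\le\bar q$, of the total variation distance between the law of $(Y,\mathbf g_k(X))$ given $\mathcal D_k$ and the law of
\[
\big(Y^\circ,G_{t(q_1/k)},\dots,G_{t(q_M/k)}\big).
\]

\begin{thm}\label{universal}
Assume $(\mathcal G)$. Let $0<\gamma<1/2$ and $\varepsilon>0$, and let $\omega\ge0$ be a nondecreasing function with $\omega(0+)=0$. There is $t_*$ with the following property. Whenever
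\[
\PP(Y^\circ=1)=\gamma,\qquad\PP(G_s\ne G_t)\le\omega(|s-t|)\ \ (s,t\in\mathbb R),\qquad G_t=0\ \ (t\le t_*),
\]
there are labels $Y=f(X)$ such that, for every fixed $M$,
\begin{itemize}
\item[a)] $\EE d_k(M,\bar q_k)\to0$ for every sequence $\bar q_k=o(k)$;
\item[b)] $\limsup_k\EE d_k(M,k)\le M\varepsilon$.
\end{itemize}
\end{thm}

The requirement that $G_t$ vanish up to $t_*$ does not restrict the limits in part a). Any process can be multiplied by $\ind{t>t_*+V}$, with $V$ independent and uniform on $[0,1]$. This adds at most $\delta$ to $\omega(\delta)$, whatever $t_*$ is, and changes nothing after time $t_*+1$.

\section{A small example}\label{example}

The error process of Model I in \cite{CFKL1} has $\phi_j(s)=\sqrt2\sin(\pi js)$ and $\theta_j=j^{-2}$, truncated at $40$ terms. Without truncation it is a multiple of the Brownian bridge and satisfies $(\mathcal G)$. For $M=4$, Theorem \ref{threshold} uses about $k^{1/2}$, $k^{3/4}$, $k^{7/8}$ and $k^{15/16}$ neighbors and gives these asymptotic errors.

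\begin{center}\footnotesize
\begin{tabular}{|c|c|c|c|c|c|}
\hline
each expert&any three rules, combined&$g_T(\cdot)$&$g_T(\cdot,1/4)$&$g_T(\cdot,1/2)$&$g_T(\cdot,3/4)$\\
\hline
$1/2$&$\ge1/2-\varepsilon$&$0$&$1$&$0$&$1$\\
\hline
\end{tabular}
\end{center}

Informally, the reason is as follows. A curve drawn from the ball of probability $p$ around a typical bridge is slightly too smooth. Near the frequency $\frac{8}{3\pi}\log(1/p)$ it has only $3/4$ of the usual energy. Such curves are rare, and the position of their deficit reveals $t(p)$. They can thus be labeled separately for each time, with little effect on the label of a typical curve. We use this freedom to hand the four experts four bits whose parity is $Y$.

\section{Concluding remarks}

Under $(\mathcal G)$, the comparison of the aggregate with its best nearest neighbor expert can be an equality for every $M$ (take $r_M$ constant, with $o(k)$ neighbors), or it can miss the whole gap between $1/2$ and $0$. The optimal error with $o(k)$ neighbors can also tend to $L^*$ arbitrarily slowly in $M$. Selecting experts by the performance of small committees can discard a committee that is consistent.

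The labels are built for this purpose and the time scale is $\log\log(k/q)$, so we make no claim about moderate samples. The lower bounds concern a fixed number of nearest neighbor experts with a common sample and distance. Other methods are universally consistent in this setting \cite{BBW,HKSW}. We do not know whether $M\varepsilon$ in Theorem \ref{profile} c) can be replaced by $\varepsilon$ for all $M$ at once.

\section{Appendix: Proof of results}

Rescaling the norm, we take $c=1$. Put $z_j(x)=\langle x,\phi_j\rangle/\sqrt{\theta_j}$. From now on $n$ is a free index. The measure $\mu$ has full support and gives no mass to spheres. So for $0<p<1$ there is a unique closed ball $B_p(x)$ with center $x$ and measure $p$; we set $B_1(x)=\mathcal F$. Let $X'_p$ have law $\mu(\cdot\,|\,B_p(X))$ given $X$.

For real $N>0$ define
\[
a_j=\frac{\theta_j}{\theta_j+N^{-b}},\qquad u_j=a_j(1-a_j).
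\]
Let $\tilde\mu_N$ be the law under which the $z_j$ are independent centered normals with variances $1-u_j$. Finally, put
\[
u(y)=\frac{y^b}{(1+y^b)^2},\qquad\lambda=\frac12\int_0^\infty\big(\log(1+y^{-b})-u(y)\big)\,dy\in(0,\infty).
\]

\begin{lem}\label{tilt}
There are $C<\infty$ and $N=N(p)\sim\lambda^{-1}\log(1/p)$ such that, as $p\to0$,
\begin{itemize}
\item[a)] $\PP(\|X'_p-X\|^2\le CN^{1-b})\to1$;
\item[b)] $\PP(X'_p\in A)\le\exp(3N^{3/4})\,\tilde\mu_N(A)+o(1)$, uniformly over Borel sets $A$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{tilt}]
Let $\Phi(N)=\frac12\sum_j(-\log(1-a_j)-u_j)$. This function is continuous and increasing, with $\Phi(0+)=0$. For $j=\lceil Ny\rceil$ we have $a_j\to(1+y^b)^{-1}$ as $N\to\infty$, and
\[
u_j\le a_j\le-\log(1-a_j)\le\log(1+C'y^{-b}),\qquad C'=\sup_i i^b\theta_i.
\]
Dominated convergence gives $\sum_ja_j=O(N)$ and $\Phi(N)\sim\lambda N$. Define $N(p)$ by
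\[
\Phi(N)+2N^{3/4}=\log(1/p).
\]

Put $Q_x(x')=N^b\|x'-x\|^2$, $\Lambda(x)=\int e^{-Q_x/2}d\mu$ and $d\mu_x=\Lambda(x)^{-1}e^{-Q_x/2}d\mu$. Complete the square in each coordinate. Under $\mu_x$ we get
\[
z_j(x')=a_jz_j(x)+\sqrt{1-a_j}\,\xi_j
\]
with independent standard normal $\xi_j$. Hence $\int\mu_x\,d\mu(x)=\tilde\mu_N$. We also get
\[
Q_x=\sum_ja_j\big(\xi_j-\sqrt{1-a_j}\,z_j(x)\big)^2,\qquad
-2\log\Lambda(x)=\sum_j\big(a_jz_j(x)^2-\log(1-a_j)\big).
\]
When $x$ has law $\mu$, these sums have means $\bar Q=\sum_j(a_j+u_j)=O(N)$ and $2\Phi(N)+\bar Q$, respectively, and both have variance $O(N)$. By the inequalities of Chebyshev and Markov, the points $x$ satisfying
\[
|2\log\Lambda(x)+2\Phi(N)+\bar Q|\le N^{3/4},\qquad\mu_x\big(|Q_x-\bar Q|\le N^{3/4}\big)\ge\tfrac12
\]
form a set of measure $1-o(1)$. For such $x$ and $N\ge1$,
\[
\mu\big(Q_x\le\bar Q+N^{3/4}\big)\ge\tfrac12\Lambda(x)e^{(\bar Q-N^{3/4})/2}\ge\tfrac12e^{-\Phi(N)-N^{3/4}}\ge p.
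\]
So $Q_x\le\bar Q+N^{3/4}$ on $B_p(x)$, which proves a). Moreover, the density of $\mu(\cdot\,|\,B_p(x))$ with respect to $\mu_x$ is at most
\[
p^{-1}\Lambda(x)e^{(\bar Q+N^{3/4})/2}\le\exp(3N^{3/4}).
\]
Integrating over $x$ gives b).
\end{proof}

We next recover the time from the neighbor alone. The function $u$ is strictly decreasing on $[1,\infty)$, and hence so is $D(\rho)=\int_1^2u(\rho y)\,dy$. Put $N_n=\lceil2e^{\sqrt n}/\lambda\rceil$ and
\[
E_n=\Big\{x:\ \frac1{N_n}\sum_{j=N_n+1}^{2N_n}z_j(x)^2\le1-D(2)\Big\}.
\]
Given $n_0\ge1$, let $J(x)$ be the largest $n\ge n_0$ with $x\in E_n$. Let $J(x)=0$ if there are no such $n$ or infinitely many. Note that $J$ depends only on the absolute values $|z_j(x)|$.

\begin{lem}\label{reader}
We have $\mu(J>0)\to0$ as $n_0\to\infty$. For each fixed $n_0$,
\[
\sqrt{J(X'_p)}-t(p)\to0\quad\text{in probability as }p\to0.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{reader}]
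We use the standard chi-square bound
\begin{equation}\label{chi}
\PP\Big(\Big|\sum_{j=1}^Kv_j(\xi_j^2-1)\Big|\ge sK\Big)\le2e^{-s^2K/8},\qquad0\le v_j\le1,\quad0<s\le1.
\end{equation}
It gives $\sum_n\mu(E_n)<\infty$, which proves the first claim.

Let $N=N(p)$. By $(\mathcal G)$, $\sup_{j\ge N}|u_j-u(j/N)|\to0$. Therefore, uniformly over $n$ with $N_n\ge N$, the average that defines $E_n$ has mean $1-D(N_n/N)+o(1)$ under $\tilde\mu_N$.

Fix $0<\delta<1/4$ and let $p$ be small. Since $N_{n+1}/N_n\to1$, some $n\ge n_0$ satisfies $2e^{-2\delta}N\le N_n\le2e^{-\delta}N$. For this $n$, (\ref{chi}) gives $\tilde\mu_N(E_n^c)\le2e^{-c_\delta N}$ with $c_\delta>0$. Decreasing $c_\delta$ if necessary, we also have $\tilde\mu_N(E_n)\le2e^{-c_\delta N_n}$ for all $n$ with $N_n\ge2e^\delta N$. The integers $N_n$ are eventually distinct, so these bounds add up to $O(e^{-c_\delta N})$.

Thus $J\ge n_0$ and $|\log(N_J/(2N))|\le2\delta$ outside a set of $\tilde\mu_N$-measure $O(e^{-c_\delta N})$. By Lemma \ref{tilt} b), $X'_p$ avoids this set with probability tending to one. Off this set, $\log(N_J/(2N))=\sqrt J-t(p)+o(1)$, and the claim follows.
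\end{proof}

The following lemma constructs the labels. We write $\eta_p(x)=p^{-1}\int_{B_p(x)}f\,d\mu$.

\begin{lem}\label{labels}
Given $\gamma,\omega,\varepsilon$ as in Theorem \ref{universal}, there are $t_*>1$ with $\omega(1/t_*)\le\varepsilon$ and $\kappa\in(0,1/4)$ as follows. For every $(Y^\circ,(G_t))$ as in that theorem there are Borel classifiers $f$ and $H_t$ such that:
\begin{itemize}
\item[a)] $(f(X),(H_t(X))_t)$ has the law of $(Y^\circ,(G_{\bar t})_t)$, where $\bar t=\sqrt{\lfloor t^2\rfloor}$ for $t>t_*$ and $\bar t=t$ otherwise;
\item[b)] $e(p)\doteq\PP\big(f(X'_p)\ne H_{t(p)}(X)\big)\to0$ as $p\to0$;
\item[c)] $e^*(p)\doteq\mu\big(|\eta_p-H_{t(p)}|>1/2-\kappa\big)$ tends to $0$ as $p\to0$, and $e^*(p)\le44\varepsilon$ for all $p\in(0,1]$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{labels}]
\emph{Step 1: what a neighbor shares with the center.} Call a classifier \emph{regular} if it is the indicator of a finite union of balls. Every Borel classifier can be approximated in $\mu$-measure by regular ones. Since spheres are null, Lemma \ref{tilt} a) gives
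\begin{equation}\label{regular}
\PP\big(\psi(X'_p)\ne\psi(X)\big)\to0\quad\text{as }p\to0,\qquad\psi\text{ regular}.
\end{equation}

Let $U(x)=\sum_j2^{-j}\ind{z_j(x)>0}$. Then $U(X)$ is uniform on $[0,1]$ and independent of $(|z_j(X)|)_j$. It is also independent of $J(X'_p)$. Indeed, changing the signs of finitely many coordinates is an isometry that preserves $\mu$ and $J$. Applied to both points, it preserves the law of $(X,X'_p)$. So, given $J(X'_p)$, the signs of $X$ are still independent and fair.

For small $p$ put $\bar n=\lceil(t(p)+1)^2\rceil$ and
\[
\zeta(p)=\PP\big(|U(X'_p)-U(X)|>4^{-\bar n}\big)+2^{2-\bar n}.
\]
By Lemma \ref{tilt} a), the first $2\bar n$ signs of $X$ and $X'_p$ fail to agree with probability at most
\[
o(1)+\sum_{j\le2\bar n}(CN^{1-b}/\theta_j)^{1/2}.
\]
As $\bar n=O(\log^2N)$ and $b>1$, we get $\zeta(p)\to0$.

\medskip
\emph{Step 2: the constants.} Nothing in this step depends on the process $(G_t)$. Choose $n_0$ so that $\beta=\mu(J>0)<\min\{\gamma,1-2\gamma\}$, and put
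\[
\bar w=\frac\gamma{1-\beta}<\frac12,\qquad\kappa=\frac12\Big(\frac12-\bar w\Big).
\]
Choose $\delta\in(0,1)$ with $\omega(2\delta)\le\gamma\varepsilon$. By Lemma \ref{reader}, choose $p_0$ with $t(p_0)>1$ and
\begin{equation}\label{pzero}
\PP\Big(\big|\sqrt{J(X'_p)}-t(p)\big|>\delta\Big)\le\varepsilon\qquad\text{for }p\le p_0.
\end{equation}

Let $W_0(x)$ be the distribution function of $|z_1|$ given $J=0$, evaluated at $|z_1(x)|$. Let $W$ be the fractional part of $KW_0$ for a positive integer $K$. Then $W$ is uniform given $J=0$, and $(J,W)$ is independent of $U$ under $\mu$. Put $f_0=\ind{J=0,\,W\le\bar w}$.

For a Borel set $B$, the image under $W_0$ of $\mu$ restricted to $B\cap\{J=0\}$ has a bounded density. By the Riemann--Lebesgue lemma for periodic functions,
\[
\int_Bf_0\,d\mu\to\bar w\,\mu(B\cap\{J=0\})\qquad\text{as }K\to\infty.
\]
For $B=B_p(x)$ with $x$ fixed, both sides are $1$-Lipschitz in $p$, so the convergence is uniform in $p$. We can therefore fix $K$ so that, for $x$ outside a set of measure at most $\varepsilon$,
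\begin{equation}\label{coarse}
\frac1p\int_{B_p(x)}f_0\,d\mu\le\bar w+\frac\kappa2\qquad\text{for all }p\ge p_0.
\end{equation}

Take a regular $\psi_0$ with $\mu(\psi_0\ne f_0)\le\varepsilon$. Finally, choose $t_*\ge1+\max\{t(p_0),1/\delta\}$ so large that
\begin{equation}\label{tstar}
\mu(\sqrt J>t_*)\le\min\{\varepsilon,\kappa p_0/2\},
\end{equation}
and that $\zeta(p)\le\varepsilon$ and $\PP(\psi_0(X'_p)\ne\psi_0(X))\le\varepsilon$ whenever $t(p)\ge t_*-1$.

\medskip
\emph{Step 3: coding the process.} Fix $y\in\{0,1\}$. Construct nested partitions of $[0,1]$ into intervals, possibly empty, as follows. The $n$-th partition has one interval for each value of $(G_{\sqrt1},\dots,G_{\sqrt n})$, and its length is the probability of that value given $Y^\circ=y$. Let $h_n(y,v)$ be the last bit of the value whose interval contains $v$. For uniform $v$, the sequence $(h_n(y,v))_n$ has the law of $(G_{\sqrt n})_n$ given $Y^\circ=y$. We take $h_n\equiv0$ for $\sqrt n\le t_*$.

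A point with $J=n$ should carry the label $h_n(y,U)$, where $y$ is the label of the center whose neighbor it is. It has to guess $y$. So let $\mathbf c=(c_n)_n$ be any sequence of Borel classifiers, and define a classifier $\Gamma_{\mathbf c}$ by
\[
\Gamma_{\mathbf c}(x)=\begin{cases}h_n(c_n(x),U(x))&\text{if }J(x)=n>0,\\[2pt]\ind{W(x)\le w_{\mathbf c}(U(x))}&\text{if }J(x)=0,\end{cases}
\]
where
\[
w_{\mathbf c}(v)=\frac{\gamma-\mu(J>0,\ \Gamma_{\mathbf c}=1\,|\,U=v)}{1-\beta}.
\]
The conditional probability involves only the first line of the definition. We take a version with values in $[0,\beta]$, so that $0\le w_{\mathbf c}\le\bar w$. Since $(J,W)$ is independent of $U$,
\begin{equation}\label{indep}
\mu(\Gamma_{\mathbf c}=1\,|\,U)=\gamma.
\end{equation}

Suppose $\mathbf c$ and $\mathbf c'$ agree at all $n$ with $\sqrt n<s$. Then $(1-\beta)|w_{\mathbf c}-w_{\mathbf c'}|\le\mu(\sqrt J\ge s)$ almost everywhere, and hence
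\begin{equation}\label{stable}
\mu(\Gamma_{\mathbf c}\ne\Gamma_{\mathbf c'})\le2\mu(\sqrt J\ge s).
\end{equation}
In the same way, since $h_n\equiv0$ for $\sqrt n\le t_*$, every $\mathbf c$ satisfies
\begin{equation}\label{nearf0}
\mu(\Gamma_{\mathbf c}\ne f_0)\le2\mu(\sqrt J>t_*)\le2\varepsilon,\qquad\Gamma_{\mathbf c}\le f_0+\ind{\sqrt J>t_*}.
\end{equation}

\medskip
\emph{Step 4: making the guesses correct.} Put $s_0=t_*$. Suppose that regular classifiers $\psi_0,\dots,\psi_i$ and times $s_0<\dots<s_i$ have been chosen. Let $\mathbf c^{(i)}$ have $n$-th term $\psi_j$, where $j\le i$ is the largest index with $s_j\le\sqrt n$, or $j=0$ if there is none. Choose a regular $\psi_{i+1}$ with
\[
\mu(\psi_{i+1}\ne\Gamma_{\mathbf c^{(i)}})\le\frac{\varepsilon}{i+1}.
\]
By (\ref{regular}), choose $s_{i+1}\ge s_i+3$ such that
\[
\PP\big(\psi_{i+1}(X'_p)\ne\psi_{i+1}(X)\big)\le\frac{\varepsilon}{i+1}\qquad\text{whenever }t(p)\ge s_{i+1}-1.
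\]
Each term of $\mathbf c^{(i)}$ is eventually constant in $i$. Let $\mathbf c$ be the limit sequence and put $f=\Gamma_{\mathbf c}$.

By (\ref{nearf0}), $\mu(\psi_0\ne f)\le3\varepsilon$. By (\ref{stable}),
\[
\mu(\psi_{i+1}\ne f)\le\frac{\varepsilon}{i+1}+2\mu(\sqrt J\ge s_{i+1}),
\]
which is at most $3\varepsilon$ and tends to zero. Consequently
\begin{equation}\label{guess}
\chi_i\doteq\sup_{p:\,t(p)\ge s_i-1}\PP\big(\psi_i(X'_p)\ne f(X)\big)\le4\varepsilon,\qquad\chi_i\to0.
\end{equation}
Define $H_t(x)=h_{\lfloor t^2\rfloor}(f(x),U(x))$ for $t>t_*$, and $H_t=0$ otherwise. By (\ref{indep}), $f(X)$ is independent of $U(X)$ and has the law of $Y^\circ$. This proves a).

\medskip
\emph{Step 5: small balls.} Let $p\le p_0$, $t=t(p)$ and $J'=J(X'_p)$. Suppose first that $t<t_*-1$. By (\ref{pzero}), $0<\sqrt{J'}<t_*$ with probability at least $1-\varepsilon$. On that event $f(X'_p)=0=H_t(X)$, so $e(p)\le\varepsilon$.

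Now let $t\ge t_*-1$, and fix $\delta'\in(0,1)$. On the event $A=\{|\sqrt{J'}-t|\le\delta'\}$ we have $0<J'\le\bar n$ and
\[
f(X'_p)=h_{J'}\big(c_{J'}(X'_p),U(X'_p)\big).
\]
We make three replacements in this expression.

First, on $A$ the classifier $c_{J'}$ is some $\psi_i$ with $i$ in a deterministic set $I(t)$ of at most two indices. These indices satisfy $s_i\le t+1$ and tend to infinity with $t$. By (\ref{guess}), replacing $c_{J'}(X'_p)$ by $f(X)$ changes the value with probability at most $\sum_{i\in I(t)}\chi_i$.

Second, the functions $h_n(y,\cdot)$ with $n\le\bar n$ and $y\in\{0,1\}$ have at most $2^{\bar n+1}$ jump points altogether. The probability that $U(X)$ lies within $4^{-\bar n}$ of one of them is at most $2^{2-\bar n}$. So replacing $U(X'_p)$ by $U(X)$ changes the value with probability at most $\zeta(p)$.

Third, we replace $J'$ by $m=\lfloor t^2\rfloor$, for which $0\le t-\sqrt m\le1/t$. As $J'$ is independent of $U(X)$, the probability of a change is at most
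\[
\sum_{n:\,|\sqrt n-t|\le\delta'}\PP(J'=n)\sum_{y=0}^1\PP\big(G_{\sqrt n}\ne G_{\sqrt m}\,\big|\,Y^\circ=y\big)\le\frac{\omega(\delta'+1/t)}\gamma.
\]

After these replacements the expression equals $H_t(X)$. Thus
\[
e(p)\le\PP(A^c)+\sum_{i\in I(t)}\chi_i+\zeta(p)+\frac{\omega(\delta'+1/t)}\gamma.
\]
Letting $p\to0$ and then $\delta'\to0$ proves b). Taking $\delta'=\delta$ gives $e(p)\le11\varepsilon$. Since $e(p)=\int|\eta_p-H_t|\,d\mu$ and $\kappa<1/4$, Markov's inequality gives $e^*(p)\le4e(p)$. This proves c) for $p\le p_0$.

\medskip
\emph{Step 6: large balls.} For $p>p_0$ we have $H_{t(p)}=0$. By (\ref{coarse}), (\ref{tstar}) and (\ref{nearf0}), $\eta_p\le\bar w+\kappa=1/2-\kappa$ outside a set of measure at most $\varepsilon$. So $e^*(p)\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Take $t_*$, $\kappa$, $f$ and $H_t$ from Lemma \ref{labels}, and put
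\[
\Delta_k(q)=\mu\big(g_{q,k}\ne H_{t(q/k)}\big).
\]
Fix an integer $q_0$ and let $k\ge2q_0$. Call $x$ \emph{good} for $\mathcal D_k$ if
\begin{itemize}
\item[(i)] $|\hat\eta_{q,k}(x)-\eta_{q/k}(x)|<\kappa$ for all $q_0\le q\le k$;
\item[(ii)] its $q_0$ nearest neighbors all have label $H_{t(2q_0/k)}(x)$.
\end{itemize}
Let $b_k$ be the $\mu$-measure of the set of points that are not good.

Fix $x$. Let $C_q$ count the points of $\mathcal D_k$ in $B_{q/k}(x)$, and let $C_q^1$ count those among them with label $1$. These are binomial variables with means $q$ and $q\eta_{q/k}(x)$, and
\[
|q\hat\eta_{q,k}(x)-C_q^1|\le|C_q-q|.
\]
By Bernstein's inequality, each of them deviates from its mean by $\kappa q/2$ or more with probability at most $2e^{-\kappa^2q/10}$. If no such deviation occurs for any $q\ge q_0$, then (i) holds and $C_{2q_0}\ge q_0$. In that case (ii) can fail only if a sample point in $B_{2q_0/k}(x)$ has a label other than $H_{t(2q_0/k)}(x)$. Averaged over $x$, the expected number of such points is $2q_0\,e(2q_0/k)$, which tends to zero. Hence
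\[
\limsup_k\EE b_k\le4\sum_{q\ge q_0}e^{-\kappa^2q/10}.
\]

For $q\ge q_0$, (i) gives $\Delta_k(q)\le b_k+e^*(q/k)$. For $q<q_0$, (ii) gives
\[
\Delta_k(q)\le b_k+\mu\big(H_{t(q/k)}\ne H_{t(2q_0/k)}\big).
\]
The last term tends to zero by Lemma \ref{labels} a), because both times tend to infinity and their difference tends to zero. Letting $k\to\infty$ and then $q_0\to\infty$, we obtain from Lemma \ref{labels} c)
\[
\EE\max_{q\le\bar q_k}\Delta_k(q)\to0\quad\text{if }\bar q_k=o(k),\qquad\limsup_k\EE\max_{q\le k}\Delta_k(q)\le44\varepsilon.
\]

Finally, $\PP(G_{\bar t}\ne G_t)$ is zero for $t\le t_*$ and at most $\omega(1/t)$ for $t>t_*$. It is thus bounded by $\varepsilon$ and tends to zero as $t\to\infty$. By Lemma \ref{labels} a) and the union bound,
\[
d_k(M,\bar q)\le M\max_{q\le\bar q}\Delta_k(q)+M\sup_{t\ge t(\bar q/k)}\PP(G_{\bar t}\ne G_t).
\]
This proves a), and b) with $45\varepsilon$ in place of $\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows.
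\end{proof}

To pass from the experts to the aggregate we need one more observation.

\begin{lem}\label{limit}
Suppose that the law of $(Y,\mathbf g_k(X))$ given $\mathcal D_k$ converges in probability to a law $P$ on $\{0,1\}\times\{0,1\}^M$, and that for every $\nu\in\{0,1\}^M$,
\[
s(\nu)\doteq\sum_{\nu':\,d_H(\nu,\nu')\le\alpha M}\big(P(1,\nu')-P(0,\nu')\big)\ne0.
\]
Then $\PP(g_T(X,\alpha)\ne Y)\to P\{(y,\nu):y\ne\ind{s(\nu)>0}\}$ as $\min\{k,l\}\to\infty$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{limit}]
Given $\mathcal D_k$, the frequency in $\mathcal E_l$ of each pair $(y,\nu)$ has variance at most $1/l$. So it converges in probability to $P(y,\nu)$. By (\ref{rule}), with probability tending to one, $g_T(x,\alpha)=\ind{s(\mathbf g_k(x))>0}$ for all $x$. The error of this last rule has the stated limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
For $0\le r\le M-1$, let $A_r^+$ and $A_r^-$ be the sums of $\binom Mi$ over the even and the odd $i\le r$, respectively. Then $A_r^+-A_r^-=(-1)^r\binom{M-1}r$. Choose $\gamma\in(0,1/2)$ with $\gamma>1/2-\varepsilon/2$, so close to $1/2$ that
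\begin{equation}\label{signs}
\gamma A_r^+-(1-\gamma)A_r^-\quad\text{and}\quad(1-\gamma)A_r^+-\gamma A_r^-
\end{equation}
both have sign $(-1)^r$ for all these $r$.

Let $\PP(Y^\circ=1)=\gamma$. Given $Y^\circ$, let $S=(S_0,\dots,S_{M-1})$ be uniform among the binary vectors of parity $Y^\circ$. Any $M-1$ coordinates of $S$ are fair bits, jointly independent of $Y^\circ$. Let $V$ be uniform on $[0,1]$ and independent of $(Y^\circ,S)$. Take $t_*$ from Theorem \ref{universal} for $\gamma$, $\omega(\delta)=3\delta$ and $\varepsilon/(2M)$, and put
\[
G_t=S_{\lfloor V+t/\log2\rfloor\bmod M}\ \ind{t>t_*+V}.
\]
Then $\PP(G_s\ne G_t)\le(1+1/\log2)|s-t|\le3|s-t|$. Let $f$ be given by Theorem \ref{universal}.

a) We have $t(q_m/k)=\log\log k-m\log2+o(1)$. For large $k$ and any value of $V$, the process reads each coordinate of $S$ exactly once at the times $\log\log k-m\log2$, $m=1,\dots,M$. The law of $S$ given $Y^\circ$ is exchangeable. By Theorem \ref{universal} a) and the continuity of $G$ in probability, the conditional law of $(Y,\mathbf g_k(X))$ therefore converges to that of $(Y^\circ,S)$. In particular each expert has limiting error $1/2$.

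Put $r=\lfloor\alpha M\rfloor$. If $\nu$ has parity $y$, then $s(\nu)$ is $(2y-1)2^{1-M}$ times one of the numbers in (\ref{signs}). So $\ind{s(\nu)>0}$ equals $y$ for even $r$ and $1-y$ for odd $r$. Lemma \ref{limit} gives the claim.

b) Given $V$, the values of $G$ at any $M-1$ times involve at most $M-1$ coordinates of $S$. They are thus independent of $Y^\circ$, and every function of them has error at least $\gamma$. Hence $L_k(M-1,k)\ge\gamma-d_k(M-1,k)$, and Theorem \ref{universal} b) applies.

c) Given $V$, a weighted vote of finitely many $G_t$ is a weighted vote of the coordinates of $S$. Write it as a $\{-1,1\}$-valued function $\Psi$ of $\sigma_i=2S_i-1$. It is nondecreasing or nonincreasing in each variable.

Suppose for a moment that $\gamma=1/2$, so that $\sigma$ is uniform. Let $\partial_i\Psi$ be half the difference between the values of $\Psi$ at $\sigma_i=1$ and at $\sigma_i=-1$. It has constant sign, so for each $i$,
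\[
\Big|\EE\Big(\Psi\prod_j\sigma_j\Big)\Big|\le\EE|\partial_i\Psi|=|\EE(\Psi\sigma_i)|.
\]
By Bessel's inequality, the right side is at most $M^{-1/2}$ for some $i$. The vote therefore differs from the parity with probability at least $1/2-1/(2\sqrt M)$. Returning to the actual $\gamma$ changes the law of $(Y^\circ,S,V)$ by $1/2-\gamma$ in total variation. Hence
\[
L_k^{\rm lin}(M',\bar q_k)\ge\gamma-\frac1{2\sqrt M}-d_k(M',\bar q_k),
\]
and Theorem \ref{universal} a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}]
Fix $\gamma\in(r_1,1/2)$. Let $Y^\circ$, $V$ and $V'$ be independent, with $\PP(Y^\circ=1)=\gamma$ and $V,V'$ uniform on $[0,1]$. Put
\[
Y^{(M)}=Y^\circ\,\ind{V'>r_M/\gamma},\qquad\text{so that}\quad Y^{(1)}\le Y^{(2)}\le\dots\le Y^\circ.
\]
If $Y^{(M)}=1$ then $Y^\circ=1$. Otherwise $Y^{(1)},\dots,Y^{(M)}$ all vanish, and on that event the labels $1$ and $0$ have masses $r_M$ and $1-\gamma>r_M$. So the Bayes risk for predicting $Y^\circ$ from $(Y^{(1)},\dots,Y^{(M)})$ is $r_M$.

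For each $M$, take new independent fair bits $S_{M,1},\dots,S_{M,M-1}$, and define $S_{M,M}$ so that the group $(S_{M,1},\dots,S_{M,M})$ has parity $Y^{(M)}$. Let $\iota(1),\iota(2),\dots$ list the pairs $(M,m)$, $1\le m\le M$, each infinitely often. Take $t_*$ from Theorem \ref{universal} for $\gamma$, $\omega(\delta)=2\delta$ and $\varepsilon$. For positive integers $i>t_*+1$ put
\[
G_t=S_{\iota(i)}\,\ind{V>2|t-i|},\qquad|t-i|\le1/2,
\]
and let $G_t=0$ at all other times. The process vanishes at half-integers, and $\PP(G_s\ne G_t)\le2|s-t|$. Let $f$ be given by Theorem \ref{universal}.

The values of $G$ at $M$ given times are functions of $V$ and of at most $M$ of the bits. From a group of size greater than $M$, these bits form a proper subset. They are therefore independent of $(Y^\circ,V,V')$ and of all the other groups. The bits from groups of size at most $M$ are functions of $Y^{(1)},\dots,Y^{(M)}$ and of independent randomness. Every function of the $M$ values thus has error at least $r_M$, and
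\[
L_k(M,\bar q)\ge r_M-d_k(M,\bar q).
\]
Parts b) and c) now follow from Theorem \ref{universal}.

For a), let $k$ be large and let $i_m(k)$ be the largest $i\le\log\log\sqrt k$ with $\iota(i)=(M,m)$. Put
\[
q_m(k)=\big\lceil k\exp(-e^{i_m(k)})\big\rceil.
\]
Then $i_m(k)\to\infty$, $q_m\ge\sqrt k$, $q_m/k\to0$ and $t(q_m/k)-i_m(k)\to0$. By Theorem \ref{universal} a), the conditional law of $(Y,\mathbf g_k(X))$ converges to that of $(Y^\circ,S_{M,1},\dots,S_{M,M})$. For $\alpha=0$, patterns of odd parity have $s(\nu)=2^{1-M}(\gamma-r_M)>0$, and patterns of even parity have $s(\nu)=2^{1-M}(r_M-1+\gamma)<0$. By Lemma \ref{limit}, the error of $g_T$ converges to $\PP(Y^{(M)}\ne Y^\circ)=r_M$.
\end{proof}

\end{document}
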